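# Two Transformations Suffice for FACT

Claude

*Autonomous unpublished manuscript*

**Abstract.** The self-normalized feature-residual correlation test (FACT) of Chi, Fan and Lv assesses a feature through residual covariances between a transformed response and a few transformations of that feature. Its signal has been shown to be nonzero only in special additive models, using a number of transformations that grows with the degree of the effect. We ask how many transformations are needed to detect every relevant feature, and show that under generic feature dependence the answer is two. Fix any measurable regression function, with interactions of any order, and let $p\ge4$ features follow a Gaussian copula with fixed margins. Any two bounded nonconstant functions of the normal score, one odd and one even, then give a nonzero signal for almost every correlation matrix. For symmetric margins this covers the default pair $\tanh$ and $\tanh^2$. If $s<p$ features are relevant, only $s$ correlations need to be generic. In contrast, any single bounded transformation, and any finite set of polynomials in the normal score, misses some relevant feature at all correlation matrices. The proof rests on a uniqueness theorem for the Hermite coefficients of bounded functions.

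*Running title*: Two transformations

## 1 Introduction

Random forests (Breiman, 2001) fit nonlinear effects and interactions without being told their form, and one would like significance tests built on them to have the same reach. Let $Y$ be a response, $X=(X_1,\dots,X_p)^T$ the features, and $X_{-j}$ the features other than the $j$th. The generalised covariance measure of Shah and Peters (2020) tests the conditional independence of $Y$ and $X_j$ given $X_{-j}$ by correlating two regression residuals. FACT (Chi, Fan and Lv, 2022) computes these residuals by random forests, after transforming the response by $g_1$ and the feature by each of $g_{21},\dots,g_{2L}$. Its population signals are
$$\kappa_l=\mathbb E\,\mathrm{Cov}\{g_1(Y),g_{2l}(X_j)\mid X_{-j}\},\qquad 1\le l\le L.\tag{1}$$
If they all vanish, a relevant feature gives the test no more signal than a null one.

Chi et al. bound (1) from below in the additive model $Y=h(X_j)+H(X_{-j})+\varepsilon$. Their Proposition 1 uses one transformation when $h$ is monotone. Their Proposition 2 uses $L$ monomials when $h$ is a polynomial of degree $L$ and the features are independent and uniform. Other work enlarges the set of detectable alternatives by using many, or infinitely many, transformations (Strobl, Zhang and Visweswaran, 2019; Shi et al., 2021; Bergen, Sejdinovic and Didelez, 2026). In the limit, such tests target the weak conditional independence of Daudin (1980). Another route lets the test function depend on $X_{-j}$ (Scheidegger, Hörrmann and Bühlmann, 2022; Lundborg et al., 2024). Both routes reflect the fact that, under a given feature distribution, finitely many linear functionals cannot separate an infinite-dimensional family of effects from zero.

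Yet Chi et al. run FACT with only $\tanh$ and $\tanh^2$, and it finds an interaction once the features are correlated. In their Table 2, at $n=250$ and level $0.05$, the power for two interacting features rises from $0.07$ and $0.09$ to $0.74$ and $0.72$ as the correlation parameter goes from $0.3$ to $0.7$. They leave this effect unexplained. It suggests fixing the regression function first and letting the dependence vary. *How many transformations, chosen once and for all, detect every relevant feature under typical feature dependence?*

We show that for Gaussian copulas the number is exactly two, whatever the smoothness or the interaction order of the regression function. Table 1 summarizes the answer. It also gives a reason for the squashing in FACT: with Gaussian margins, $\tanh$ and $\tanh^2$ achieve what no finite list of monomials can.

| Transformations, as functions of the normal score | Outcome |
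|---|---|
| One bounded odd and one bounded even, both nonconstant | Every relevant feature is detected at almost every correlation matrix |
| One bounded function | Some relevant feature is missed at every correlation matrix |
| Any number of bounded functions, all odd or all even | Some relevant feature is missed at every correlation matrix |
| All polynomials up to a given degree | Some relevant feature is missed at every correlation matrix |

*Table 1: Theorems 1 and 2 for $p\ge4$. A feature is detected if some signal in (1) is nonzero.*

Two earlier ideas are related to ours. Bierens (1990) and Stinchcombe and White (1998) use analyticity to show that one randomly drawn moment condition gives a consistent specification test. Their test function involves all covariates and ranges over a spanning family, whereas our two are fixed and univariate. In learning theory, random shifts of the feature means or external fields are known to expose relevant variables or directions (Kalai, Samorodnitsky and Teng, 2009; Cornacchia, Mikulincer and Mossel, 2025; Chandrasekaran and Klivans, 2025). Those results concern Boolean functions or single-index models, and they move the margins, which we hold fixed.

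As in the first line of work, analyticity reduces our problem to showing that the signals do not vanish identically. That step is the main difficulty. If they did, the Hermite coefficients of the transformations and of the regression function would satisfy a bilinear recurrence. The recurrence has nontrivial square-integrable solutions. We prove that it has no nontrivial bounded ones, by interpolating the coefficients with holomorphic functions of order less than two.

Section 2 sets up the model. Section 3 gives the sufficiency and necessity results and examines the exceptional correlation matrices. Section 4 turns the nonzero signal into a nonasymptotic power bound. Proofs are collected in the Supplementary Material.

## 2 Model setting

Let $\mathcal R_p$ be the set of positive definite $p\times p$ correlation matrices, viewed as an open convex subset of $\mathbb R^{p(p-1)/2}$. "Almost every" (a.e.) refers to Lebesgue measure, and all functions are Borel.

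**Condition 1.** The features are $X_k=\psi_k(W_k)$, where each $\psi_k$ is continuous and strictly increasing and $W\sim N(0,R)$ with $R\in\mathcal R_p$. Neither the $\psi_k$ nor the conditional law $Q_w$ of $Y$ given $W=w$ changes with $R$.

We call $W_k$ the normal score of $X_k$. A function of $w$ is *free of $w_k$* if it equals a function of $w_{-k}$ a.e.

**Definition 1.** We call $X_k$ *null* when $Y$ and $X_k$ are conditionally independent given $X_{-k}$, and *relevant* otherwise. The relevant indices form the set $S$.

Every $N(0,R)$ is equivalent to Lebesgue measure. Hence $X_k$ is null exactly when $Q_w$ is free of $w_k$, and $S$ does not depend on $R$. From now on we fix $j\in S$.

**Condition 2.** The function $g_1$ is bounded, and $M(w)=\int g_1\,dQ_w$ is not free of $w_j$.

This only asks that the response transformation does not erase the effect of $X_j$, which is easy to arrange.

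**Proposition 1.** *Assume Condition 1 and let $j\in S$.*

*1) Suppose that $Y$ is binary, or that $Y=m(X)+\varepsilon$ with $m$ measurable and $\varepsilon$ independent of $X$. Then Condition 2 holds for every bounded strictly increasing $g_1$, such as $\tanh$.*

*2) For arbitrary $Q_w$, Condition 2 holds with $g_1(y)=\tanh(y-b)$ for all but countably many $b\in\mathbb R$.*

**Condition 3.** The functions $g_{21}$ and $g_{22}$ are bounded. The linear span of $1$, $g_{21}\circ\psi_j$ and $g_{22}\circ\psi_j$ contains an odd function $g_o$ and an even function $g_e$, neither of which is a.e. constant.

Condition 3 holds for $\tanh$ and $\tanh^2$ whenever $X_j$ is symmetric about zero, as in all the simulations of Chi et al. It holds for $x$ and $x^2$ on $[0,1]$ when $X_j$ is uniform. For any margin, it holds for the indicators that $X_j$ exceeds its median and that $X_j$ lies between its quartiles.

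We will use the following form of the signal. Put $V=W_j$, and let $U$ be a conditionally independent copy of $V$ given $W_{-j}$. Then $\kappa_l=\kappa(g_{2l}\circ\psi_j)$, where
$$\kappa(g)=\mathbb E[\{g(V)-g(U)\}M(W)].\tag{2}$$
This identity needs only integrability. The vector $(U,W)$ is nondegenerate Gaussian, and $(U,W_{-j})$ has the law of $(V,W_{-j})$. With $R_0=\mathrm{Var}(W_{-j})$ and $r=\mathrm{Cov}(W_{-j},W_j)$,
$$\rho:=\mathrm{Cov}(U,V)=r^TR_0^{-1}r\in[0,1).\tag{3}$$

## 3 Signal strength of FACT under feature dependence

### 3.1 Two transformations are sufficient

**Theorem 1.** *Assume Conditions 1–3.*

*1) Suppose that some feature $X_k$ is null. Fix all entries of $R$ arbitrarily, except for the $|S|$ correlations of $W_j$ with $W_i$, $i\in(S\cup\{k\})\setminus\{j\}$. Then $|\kappa_1|+|\kappa_2|>0$ for almost every value of these correlations for which $R\in\mathcal R_p$.*

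*2) If $p\ge4$, then $|\kappa_1|+|\kappa_2|>0$ for almost every $R\in\mathcal R_p$, whether or not a null feature exists.*

*In both cases the exceptional set is relatively closed.*

Null features have $\kappa_1=\kappa_2=0$. Thus, for any model $Y=m(X)+\varepsilon$ with $p\ge4$ and margins symmetric about zero, the default transformations of FACT identify $S$ exactly at almost every $R$. By Proposition 1, a random shift of $g_1$ extends this to every conditional law of $Y$. For such $R$, conditional independence is equivalent to two scalar equations.

Part 1 is suited to high dimensions. By (2) and (3), the signals depend on $R$ only through $R_{SS}$ and $\rho$, however large $p$ is. It also gives a use to the correlated null features that bias other importance measures. Such a feature moves $\rho$ without changing the joint law of $(Y,X_S)$, and this extra parameter takes the place of infinitely many transformations.

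### 3.2 Two transformations are necessary

**Theorem 2.** *Assume Condition 1 with $p\ge2$, and write the feature transformations as functions of $W_j$. In each case below there is a binary response for which $X_j$ is relevant, yet all signals (1) vanish for every $R\in\mathcal R_p$ and every response transformation.*

*1) There is only one feature transformation, and it is bounded.*

*2) The feature transformations are bounded, and are all odd or all even.*

*3) The feature transformations are polynomials of degree at most $L$.*

*4) $p=2$ and the feature transformations are $\sin$ and $\cos$.*

*In cases 1–3, at most two features are relevant.*

Case 1 shows that one cannot merge the two transformations into one, for instance by using $\tanh+\tanh^2$. Cases 2 and 3 show that neither the parity requirement nor the boundedness can simply be removed from Condition 3. Case 4 shows that Theorem 1 needs either a null feature or a lower bound on $p$. We do not settle the one remaining configuration, $p=3$ with all three features relevant.

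### 3.3 The exceptional correlation matrices

The exceptional set in Theorem 1 must depend on the model, since for a fixed $R$ the two linear equations $\kappa_1=\kappa_2=0$ have nontrivial solutions $M$. It can contain matrices other than the identity, even for simple models.

**Proposition 2.** *Assume Condition 1 with $p\ge3$, and let $Q_w$ depend on $w$ only through $|w_1+\dots+w_p|$. If all off-diagonal entries of $R$ equal $-1/(2p-3)$, then (1) vanishes for every feature and all bounded transformations.*

For example, take $Y=(X_1+\dots+X_4)^2+\varepsilon$ with standard Gaussian features of common correlation $-1/5$. Every feature is marginally dependent on $Y$, and none has any signal. On the other hand, an additive effect with one turning point has no exceptional matrices.

**Proposition 3.** *Assume Condition 1 and $Y=h(X_j)+H(X_{-j})+\varepsilon$, with integrable terms and $\varepsilon$ independent of $X$. Let $h\circ\psi_j$ be bounded, continuous and nonconstant, nonincreasing on some $(-\infty,s_0]$ and nondecreasing on $[s_0,\infty)$. Let $g_1(y)=y$, let $g_{21}$ be bounded, continuous and strictly increasing on the range of $X_j$, and let $g_{22}=g_{21}^2$. Then $|\kappa_1|+|\kappa_2|>0$ for every $R\in\mathcal R_p$.*

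The matrices $R=(\lambda^{|k-l|})$ simulated by Chi et al. form a curve. Theorem 1 therefore applies to arbitrarily small random perturbations of them, but not to the curve itself. On the curve, with $g_1(y)=y$, Proposition 3 covers their quadratic term, and their interaction can be treated directly. Write it as $M_0(W_{11},W_{12})=10\sin(\pi X_{11}X_{12})$, where $X_k=\Phi(W_k)-1/2$. For $j=11$ we have $\rho=O(\lambda^2)$. Differentiating the Gaussian density in (2) gives, for bounded even $g$ and $\xi\sim N(0,1)$,
$$\kappa(g)=\lambda\,\mathrm{Cov}\{g(\xi),\xi f(\xi)\}+O(\lambda^2),\qquad f(v)=\mathbb E\{\xi M_0(v,\xi)\}.$$
Since $f$ is odd and strictly increasing, the covariance is positive when $g(v)$ is strictly increasing in $|v|$. So this signal is zero under independence and initially grows linearly with the correlation.

## 4 Power analysis

We follow the theoretical setting of Chi et al.: the variables are not standardized, and the forests are trained on an independent sample. Let $\widehat Y$ estimate $\mathbb E\{g_1(Y)\mid X_{-j}\}$ with mean squared error at most $B_1$. For $l=1,2$, let $\widehat X_l$ estimate $\mathbb E\{g_{2l}(X_j)\mid X_{-j}\}$ with mean squared error at most $B_2$.

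Split $n$ i.i.d. inference observations into folds $I_1,\dots,I_K$, each of size at least $n_0=\lfloor n/K\rfloor\ge2$. Put
$$d_{il}=\{g_1(Y_i)-\widehat Y(X_{i,-j})\}\{g_{2l}(X_{ij})-\widehat X_l(X_{i,-j})\},$$
and let $\bar d_{kl}$ be the mean of $d_{il}$ over $I_k$. For a truncation level $\epsilon\in[0,1]$, the statistic is
$$\mathrm{FACT}_j=\frac1{2K}\sum_{l=1}^2\sum_{k=1}^K\Big[\{2\Phi(-|F_{kl}|)\vee\epsilon\}^{-1/2}-1\Big],\qquad F_{kl}=\frac{\sum_{i\in I_k}d_{il}}{\{\sum_{i\in I_k}(d_{il}-\bar d_{kl})^2\}^{1/2}}.$$
Here $0/0=0$ and $|x/0|=\infty$ for $x\ne0$. The test at level $\alpha$ rejects when $\mathrm{FACT}_j\ge1/\alpha$.

**Theorem 3.** *In the setting of Theorem 1, let the transformations take values in $[-1,1]$, and let $R$ lie outside the exceptional set, so that $\kappa_*=|\kappa_1|\vee|\kappa_2|>0$. Then*
$$\mathrm{FACT}_j\ge\frac1{2K}\Big[\min\{e^{n_0\kappa_*^2/256},\epsilon^{-1/2}\}-1\Big]$$
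*with probability at least $1-4\sqrt{B_1B_2}/\kappa_*-2e^{-n_0\kappa_*^2/512}$.*

The passage from signal to power is routine and parallels Theorem 2 of Chi et al., where a nonzero signal is assumed. With Theorem 1 supplying that assumption, the power tends to one whenever $K$ is fixed, $n\to\infty$, $\epsilon\to0$ and $B_1B_2\to0$. The choice $\epsilon=1/\log n$ from their size analysis is allowed. Since one may always take $B_1=4$, it is enough that the feature regressions be consistent, which imposes nothing on the regression function. The conclusion is pointwise in the model: by Section 3.3, $\kappa_*$ has no uniform lower bound.

---

# Supplementary Material to "Two Transformations Suffice for FACT"

Section A proves the theorems, and Section B proves the propositions and three lemmas. The letter $C$ stands for constants that need not be the same at each occurrence. We use two standard facts.

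* For bounded $h$, the integral of $h$ against $N(0,\Sigma)$ is real analytic in the positive definite matrix $\Sigma$ and may be differentiated under the integral sign. Indeed, up to normalization it is a Laplace transform in $\Sigma^{-1}$.
* A real analytic function on a connected open set either vanishes identically or has a zero set of measure zero (Mityagin, 2020).

For an integer $d\ge0$, define the open convex set
$$\mathcal D=\{(a,\rho)\in\mathbb R^d\times\mathbb R:\ \rho<1,\ 2|a|^2<1+\rho\}.$$
For $(a,\rho)\in\mathcal D$, let $(U,V,Z)$ be centered Gaussian with $Z\sim N(0,I_d)$ and
$$\mathrm{Var}(U)=\mathrm{Var}(V)=1,\qquad \mathrm{Cov}(Z,U)=\mathrm{Cov}(Z,V)=a,\qquad \mathrm{Cov}(U,V)=\rho.$$
This law is nondegenerate, because the covariance matrix of $(U,V)$ given $Z$ has eigenvalues $1-\rho$ and $1+\rho-2|a|^2$. For bounded $g$ and $M_0$, put
$$\Delta(g,M_0;a,\rho)=\mathbb E[\{g(V)-g(U)\}M_0(V,Z)].\tag{A.1}$$
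Lemma 1 in Section B.4 states that if (A.1) vanishes on a nonempty open subset of $\mathcal D$ for both $g_o$ and $g_e$, then $M_0(v,z)$ is free of $v$.

## A Proofs of Theorems 1–3

### A.1 Proof of Theorem 1

The functional $\kappa$ is linear and vanishes on constants. So $\kappa_1=\kappa_2=0$ implies
$$\kappa(g_o)=\kappa(g_e)=0.\tag{A.2}$$
The covariance matrix of $(U,W)$ is positive definite and rational in $R$. By (2), $\kappa_1^2+\kappa_2^2$ is therefore real analytic on $\mathcal R_p$. In each part of the theorem the free correlations range over an open convex set. It suffices to assume that (A.2) holds on all of this set and to deduce that $M$ is free of $w_j$, contrary to Condition 2.

*Part 1.* Let $S_0=S\setminus\{j\}$, $d=|S_0|$ and $Z=R_{S_0S_0}^{-1/2}W_{S_0}$. Since $M$ is free of each null coordinate, it equals a function of $w_S$ a.e. Hence $M(W)=M_0(V,Z)$ almost surely, for a bounded $M_0$ that does not involve the free correlations. By (2) and (3),
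$$\kappa(g)=\Delta(g,M_0;a,\rho),\qquad a=R_{S_0S_0}^{-1/2}r_{S_0},\qquad\rho=r^TR_0^{-1}r.$$

The map $(r_{S_0},r_k)\mapsto(a,\rho)$ has a block triangular Jacobian, whose determinant is a nonzero constant times $\partial\rho/\partial r_k$. This derivative is not identically zero, since $\partial^2\rho/\partial r_k^2=2(R_0^{-1})_{kk}>0$. The image of the map thus contains a nonempty open subset of $\mathcal D$. By Lemma 1, $M_0$ is free of $v$, so $M$ is free of $w_j$.

*Part 2.* We let $R_0$ approach a singular matrix, so that the collapsing direction acts as a null feature. Write $M(v,x)$ with $v=w_j$ and $x=w_{-j}$, and set $d=p-2\ge2$. Let $Z\sim N(0,I_d)$ and $Z_0,\xi,\xi'\sim N(0,1)$ be independent. For $|a|^2<\rho<1$, define
$$V=a^TZ+\sqrt{\rho-|a|^2}\,Z_0+\sqrt{1-\rho}\,\xi,$$
and define $U$ in the same way with $\xi'$ in place of $\xi$. Then $(U,V,Z)$ has the law used in (A.1).

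Independently of these variables, let $\Theta$ be a $(d+1)\times d$ matrix whose rows are i.i.d. uniform on the unit sphere of $\mathbb R^d$. For $0\le\delta<1$, obtain $W^\delta$ from $\Theta Z$ by replacing its last coordinate $t$ with $\sqrt{1-\delta^2}\,t+\delta Z_0$.

The first $d$ rows of $\Theta$ are almost surely linearly independent. Given such a $\Theta$ and $\delta>0$, the vector $W^\delta$ is an invertible linear image of $(Z,Z_0)$ and has unit variances. So $(V,W^\delta)$ is Gaussian with a correlation matrix in $\mathcal R_p$, and $U$ is a conditionally independent copy of $V$ given $W^\delta$. By (A.2), for $g\in\{g_o,g_e\}$ and $\delta>0$,
$$\mathbb E[\{g(V)-g(U)\}M(V,W^\delta)\mid\Theta]=0\quad\text{almost surely}.\tag{A.3}$$

Now condition on $(Z,Z_0,\xi,\xi')$ instead. Because $d\ge2$, the coordinates of $W^0=\Theta Z$ are i.i.d. with a density that is positive on $(-|Z|,|Z|)$. Also $W^\delta=A_\delta(W^0)$ for affine maps $A_\delta$ that tend to the identity as $\delta\to0$. Translations and dilations are continuous in $L^1_{\rm loc}$, so $M(V,A_\delta(\cdot))\to M(V,\cdot)$ in $L^1_{\rm loc}$. Since $M$ is bounded and $W^0$ has a conditional density, the conditional mean of $|M(V,W^\delta)-M(V,W^0)|$ tends to zero. By dominated convergence, so does its unconditional mean. Hence (A.3) also holds for $\delta=0$.

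Put $M_\Theta(v,z)=M(v,\Theta z)$. For each fixed $(a,\rho)$ with $|a|^2<\rho<1$, we have shown that $\Delta(g,M_\Theta;a,\rho)=0$ almost surely. Using a countable dense set and continuity in $(a,\rho)$, this holds almost surely for all such $(a,\rho)$ at once. Lemma 1 then gives, for almost every $\Theta$,
$$M(v,\Theta z)=M(v',\Theta z)\quad\text{for a.e. }(v,v',z).$$
Since $|Z|$ is unbounded, $\Theta Z$ has an a.e. positive density on $\mathbb R^{p-1}$. It follows that $M(v,x)=M(v',x)$ for a.e. $(v,v',x)$, so $M$ is free of $w_j$. ∎

### A.2 Proof of Theorem 2

In each case we construct a bounded $M_0$, not free of $w_j$, such that
$$\mathbb E[\{g(V)-g(U)\}M_0(W)]=0\tag{A.4}$$
for every $R$ and every listed $g$. We then take $Y\in\{0,1\}$ with $\mathbb P(Y=1\mid W)=1/2+M_0(W)/(4\sup|M_0|)$. The feature $X_j$ is relevant. For every $g_1$, the function $M$ is affine in $M_0$, so all signals vanish by (2).

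*Case 1.* If $g$ is a.e. constant, take $M_0(w)=\sin w_j$. Otherwise choose $k\ne j$ and let $M_0(w)=g(-w_j)\,\mathrm{sign}(w_k)$. The left side of (A.4) is $\mathbb E\{\mathrm{sign}(W_k)\,c(W_{-j})\}$, where
$$c(x)=\mathrm{Cov}\{g(W_j),g(-W_j)\mid W_{-j}=x\}.$$
The law of $W_j$ given $W_{-j}=-x$ is that of $-W_j$ given $W_{-j}=x$. Hence $c$ is even, and the expectation is zero.

*Case 2.* Take $M_0(w)=\cos w_j$ for odd transformations and $M_0(w)=\sin w_j$ for even ones. The integrand in (A.4) changes sign under $(U,W)\mapsto(-U,-W)$, which preserves the law.

*Case 3.* The $L+1$ linear constraints $\mathbb E\{h(V)V^k\}=0$, $0\le k\le L$, have a bounded solution $h$ that is not a.e. zero. It is nonconstant because it has mean zero. Take $M_0(w)=h(w_j)$. Both $g(V)$ and $\mathbb E\{g(U)\mid V\}$ are polynomials in $V$ of degree at most $L$, which gives (A.4).

*Case 4.* Write $w=(v,z)$ with $v=w_j$, and let $\phi_r$ be the standard bivariate normal density with correlation $r$. The conditional mean of $e^{\pm\mathrm iV}$ given $z$ is $e^{\pm\mathrm irz-(1-r^2)/2}$. It is therefore enough to make $M_0$ orthogonal in $L^2(\mathbb R^2)$, for all $|r|<1$, to the four functions
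$$e^{\pm\mathrm iv}\phi_r(v,z),\qquad e^{\pm\mathrm irz}\phi_r(v,z).$$
Up to a factor depending only on $r$, each is $\exp\{P/(1-r^2)\}$ for a polynomial $P(v,z,r)$ of degree at most three in $r$. By induction, a derivative $\partial_v^\alpha\partial_z^\beta$ with $\alpha+\beta\le N$ multiplies it by $(1-r^2)^{-N}$ times a polynomial in $(v,z,r)$ of degree at most $3N$ in $r$.

Consider the operator $D=\sum_{\alpha+\beta\le N}b_{\alpha\beta}(v,z)\partial_v^\alpha\partial_z^\beta$. Requiring $D$ to annihilate the four functions for all $r$ imposes at most $4(3N+1)$ homogeneous linear equations over $\mathbb C(v,z)$ on $\binom{N+2}2$ unknowns. For $N=22$ there are at most $268$ equations in $276$ unknowns. Clearing denominators gives a nonzero solution with polynomial coefficients.

The four functions form two conjugate pairs, so the real and imaginary parts of $D$ are also solutions, and we may take $D$ real and nonzero. Choose a real $\chi\in C_c^\infty(\mathbb R^2)$ such that $M_0=D^*\chi\ne0$, where $D^*$ is the formal adjoint. Integration by parts gives the required orthogonality. Being continuous, nonzero and compactly supported, $M_0$ is not free of $v$. ∎

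### A.3 Proof of Theorem 3

Choose $l$ with $|\kappa_l|=\kappa_*$. Forest predictions are averages of training values, so $|d_{il}|\le4$. The population residuals have mean zero given $X_{-j}$. Hence, given the training sample, the $d_{il}$ are i.i.d. with mean $\kappa_l+b$, where $b$ is the conditional mean of the product of the two estimation errors. By the Cauchy–Schwarz inequality, $\mathbb E|b|\le\sqrt{B_1B_2}$.

The inequalities of Markov and Hoeffding give
$$\mathbb P(|b|>\kappa_*/4)\le4\sqrt{B_1B_2}/\kappa_*,\qquad\mathbb P(|\bar d_{1l}-\kappa_l-b|>\kappa_*/4)\le2e^{-n_0\kappa_*^2/512}.$$
Outside these two events, $|\bar d_{1l}|\ge\kappa_*/2$. The denominator of $F_{1l}$ is at most $4|I_1|^{1/2}$, so $|F_{1l}|\ge\sqrt{n_0}\,\kappa_*/8$. The claim follows from $2\Phi(-x)\le e^{-x^2/2}$ for $x\ge0$, because all summands of $\mathrm{FACT}_j$ are nonnegative. ∎

## B Proofs of Propositions 1–3 and some key lemmas

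### B.1 Proof of Proposition 1

*Part 1.* For binary $Y$, the value $M(w)$ determines $Q_w$. In the regression model, $M(W)=\Lambda(m(X))$ with $\Lambda(t)=\mathbb Eg_1(t+\varepsilon)$ strictly increasing, so again $M(w)$ determines $Q_w$. If $M$ were free of $w_j$, then $X_j$ would be null.

*Part 2.* Take expectations under $R=I$. Since $j\in S$, there is a rational $t$ such that $G(w)=Q_w((-\infty,t])$ is not free of $w_j$. Put $\eta=G(W)-\mathbb E\{G(W)\mid W_{-j}\}$, and define the finite signed measure $\mu=\mathbb E(\eta\,Q_W)$. It is nonzero, since $\mu((-\infty,t])=\mathbb E\eta^2>0$. With $g_1(y)=\tanh(y-b)$,
$$\mathbb E\{\eta M(W)\}=\int\tanh(y-b)\,\mu(dy).$$
The left side vanishes whenever $M$ is free of $w_j$. The right side is holomorphic in the strip $|\mathrm{Im}\,b|<\pi/2$. If it vanished identically, differentiation would give $\mu*\mathrm{sech}^2=0$. This is impossible, because the Fourier transform $\pi\omega/\sinh(\pi\omega/2)$ of $\mathrm{sech}^2$ has no real zeros. So the right side has at most countably many zeros. ∎

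### B.2 Proof of Proposition 2

Let $\lambda=-1/(2p-3)$. Since $\lambda>-1/(p-1)$, we have $R\in\mathcal R_p$. Put $T=W_1+\dots+W_p$ and $c=\mathrm{Cov}(T,V)=1+(p-1)\lambda$. By (3),
$$1-\rho=1-\frac{(p-1)\lambda^2}{1+(p-2)\lambda}=\frac{(1-\lambda)c}{1+(p-2)\lambda}=2c.$$
Therefore $\mathrm{Cov}(T,U)=c-(1-\rho)=-c$, and $(T,U)$ has the law of $(-T,V)$. Since $M(W)$ is a function of $|T|$, the two terms in (2) cancel. ∎

### B.3 Proof of Proposition 3

We use a Hoeffding-type covariance kernel. For $\rho=0$ its total positivity is known; see Bonnefont, Hillion and Saumard (2023).

Write $h$ and $g$ for $h\circ\psi_j$ and $g_{21}\circ\psi_j$. Let $G(s,t)=\mathbb P(U\le s,V>t)$ and $J(s,t)=G(s\wedge t,s\vee t)>0$. The terms of $M$ that are free of $w_j$ cancel in (2), and $(U,V)$ is exchangeable. Hence
$$\kappa_1=\mathbb E[\{h(V)-h(U)\}\{g(V)-g(U)\}\mathbf 1_{U<V}]=\iint J(s,t)\,dh(s)\,dg(t).$$
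The same formula gives $\kappa_2$, with $2g\,dg$ in place of $dg$.

Since $\rho\ge0$, the density of $(U,V)$ is totally positive of order two. So are the kernels $\mathbf 1_{u\le s}$ and $\mathbf 1_{v>t}$. This property is preserved under composition of kernels (Karlin, 1968), so $G(s,t)G(s',t')\ge G(s,t')G(s',t)$ whenever $s<s'$ and $t<t'$.

Fix $s<s'$. On the ranges $t\le s$, $s\le t\le s'$ and $t\ge s'$, the continuous ratio $J(s',t)/J(s,t)$ equals, respectively,
$$\frac{G(t,s')}{G(t,s)},\qquad\frac{G(t,s')}{G(s,t)},\qquad\frac{G(s',t)}{G(s,t)}.$$
The first and third are nondecreasing in $t$ by total positivity. The second is strictly increasing, since its numerator increases and its denominator decreases.

Put $A(s)=\int J(s,t)\,dg(t)>0$ and $\tau(s)=A(s)^{-1}\int2g(t)J(s,t)\,dg(t)$. The likelihood ratio above is nondecreasing and nonconstant, and $g$ is strictly increasing. Thus $\tau$ is strictly increasing, and
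$$\kappa_2-\tau(s_0)\kappa_1=\int\{\tau(s)-\tau(s_0)\}A(s)\,dh(s)>0,$$
because the nonzero atomless measure $dh$ has the sign of $s-s_0$. ∎

### B.4 Lemma 1 and its proof

Let $\phi$ be the standard normal density. Define the Hermite polynomials by $\phi^{(k)}=(-1)^k\mathrm{He}_k\,\phi$, and put $c_k(h)=\int h\,\mathrm{He}_k\,\phi$. We say that $h$ has parity $e$ if $h(-x)=(-1)^eh(x)$. In that case $c_k(h)=0$ unless $k\equiv e$. All congruences are modulo two.

**Lemma 1.** *Let $g_o$ be odd and $g_e$ even, both bounded and not a.e. constant, and let $M_0$ be bounded on $\mathbb R\times\mathbb R^d$. If $\Delta(g_o,M_0;\cdot)$ and $\Delta(g_e,M_0;\cdot)$ vanish on a nonempty open subset of $\mathcal D$, then $M_0(v,z)$ is free of $v$.*

*Proof.* Let $g\in\{g_o,g_e\}$ have parity $e$. By analyticity, (A.1) vanishes on all of $\mathcal D$, which contains the origin. The term $\mathbb E\{g(V)M_0(V,Z)\}$ does not involve $\rho$. Hence $\Psi(a,\rho)=\mathbb E\{g(U)M_0(V,Z)\}$ satisfies $\partial_\rho\Psi\equiv0$.

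The derivative of a Gaussian density in an off-diagonal covariance equals its mixed derivative in the two corresponding arguments (Plackett, 1954). So, on the density of $(U,V,Z)$, the operator $\partial_\rho$ acts as $\partial_u\partial_v$, and $\partial_{a_i}$ acts as $(\partial_u+\partial_v)\partial_{z_i}$. At the origin this density is a product of standard normal densities.

For a multi-index $\alpha$ with $|\alpha|=q$, define the bounded function $f_\alpha(v)=\mathbb E\{M_0(v,Z)\prod_i\mathrm{He}_{\alpha_i}(Z_i)\}$. For every $k\ge1$ we obtain
$$0=\partial_\rho^k\partial_a^\alpha\Psi(0,0)=\sum_{\nu=0}^q\binom q\nu c_{k+\nu}(g)\,c_{k+q-\nu}(f_\alpha).\tag{A.5}$$
No sign appears, since the total number of spatial derivatives, $2k+2q$, is even.

A nonzero term in (A.5) has $k+\nu\equiv e$, and hence $k+q-\nu\equiv e+q$. So (A.5) remains true when $f_\alpha$ is replaced by its part of parity $e+q$. By Lemma 2, that part is a.e. constant. Using both $g_o$ and $g_e$, we find that every $f_\alpha$ is a.e. constant. Thus, outside one null set of $v$, the functions $M_0(v,\cdot)$ all have the same Hermite coefficients. By completeness of the Hermite system, they coincide a.e. ∎

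### B.5 Lemma 2 and its proof

**Lemma 2.** *Let $q\ge0$ be an integer, and let $g$ and $f$ be bounded functions on $\mathbb R$ with parities $e$ and $e+q$. If*
$$\sum_{\nu=0}^q\binom q\nu c_{k+\nu}(g)\,c_{k+q-\nu}(f)=0\quad\text{for all }k\ge1,\tag{A.6}$$
*then $g$ or $f$ is a.e. constant.*

Square integrability would not be enough, as $q=0$, $g=\mathrm{He}_1$ and $f=\mathrm{He}_3$ show.

*Proof. Step 1: interpolating the coefficients.* For complex $s$ with $\sigma=\mathrm{Re}\,s>2$ and bounded $h$, define
$$b_s(t)=t^se^{-t^2/2},\qquad\eta_s(x)=\int_0^\infty b_s(t)e^{-\mathrm itx}\,dt,\qquad T_h(s)=\frac1\pi\int_{\mathbb R}h(x)\eta_s(x)\,dx.$$
Since $b_s(0)=b_s'(0)=0$, two integrations by parts give
$$(1+x^2)|\eta_s(x)|\le\int_0^\infty|b_s-b_s''|\,dt\le C|s|^2\int_0^\infty(1+t^{\sigma+2})e^{-t^2/2}\,dt.$$
Hence $T_h$ is holomorphic on $\sigma>2$, and
$$|T_h(s)|\le C|s|^2\,2^{\sigma/2}\,\Gamma\Big(\frac{\sigma+3}2\Big).\tag{A.7}$$
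Differentiating $\phi(x)=(2\pi)^{-1}\int e^{-t^2/2-\mathrm itx}dt$ gives $\mathrm{He}_k(x)\phi(x)=(2\pi)^{-1}\mathrm i^k\{\eta_k(x)+(-1)^k\eta_k(-x)\}$. Therefore
$$c_k(h)=\mathrm i^kT_h(k)\quad\text{if $k\ge3$ and $h$ has parity $k$.}\tag{A.8}$$

*Step 2: extending the recurrence.* For $\beta\in\{0,1\}$, let
$$A_\beta(s)=\sum_{0\le\nu\le q,\ \nu\equiv\beta}\binom q\nu T_g(s+\nu)\,T_f(s+q-\nu).$$
By (A.6) and (A.8), $A_\beta(k)=0$ for all integers $k\ge3$ with $k\equiv e+\beta$. For $x\ge2$, the duplication formula gives $\Gamma(x)^2\le\Gamma(x)\Gamma(x+\frac12)=2^{1-2x}\sqrt\pi\,\Gamma(2x)$. Together with (A.7), this yields
$$|A_\beta(s)|\le C|s|^4\,\Gamma(\sigma+q+3).$$

For $t>0$ and $\sigma>2$, define
$$\theta(t)=\frac1{2\pi\mathrm i}\int_{\sigma-\mathrm i\infty}^{\sigma+\mathrm i\infty}s^{-6}A_\beta(s)\,t^{-s}\,ds.$$
The integral converges absolutely, and by Cauchy's theorem it does not depend on $\sigma$. It satisfies $|\theta(t)|\le C\,\Gamma(\sigma+q+3)\,t^{-\sigma}$, with $C$ independent of $\sigma$. Taking $\sigma=3$ gives $\theta(t)=O(t^{-3})$. Taking $\sigma=t$ and using Stirling's formula gives $\theta(t)=O(e^{-t/2})$ as $t\to\infty$. Mellin inversion now shows that
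$$\int_0^\infty t^{k-1}\theta(t)\,dt=k^{-6}A_\beta(k)\qquad(k>3).$$

Choose $k_0\in\{4,5\}$ with $k_0\equiv e+\beta$. The even function $|t|^{k_0-1}\theta(|t|)$ is bounded and decays exponentially. Its even moments vanish by the last display, and its odd moments vanish by symmetry. Its Fourier transform is thus holomorphic in a strip and has zero Taylor series at the origin. So $\theta\equiv0$, and hence $A_\beta\equiv0$. Adding and subtracting $A_0$ and $A_1$, we obtain, for both signs,
$$\sum_{\nu=0}^q\binom q\nu(\pm1)^\nu\,T_g(s+\nu)\,T_f(s+q-\nu)=0\qquad(\mathrm{Re}\,s>2).\tag{A.9}$$

*Step 3: the two identities are incompatible.* Suppose that neither $T_g$ nor $T_f$ vanishes identically. By (A.7), Lemma 3 applies to $F_1(s)=T_g(s+3)$ and $F_2(s)=T_f(s+3)$. Let $s_n$, $\mu_{1n}$ and $\mu_{2n}$ be as in that lemma. Evaluate (A.9) at $s_n+3$ and divide by $F_1(s_n)F_2(s_n)$. The binomial theorem gives, for both signs,
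$$|\mu_{2n}\pm\mu_{1n}|^q=o\{(|\mu_{1n}|+|\mu_{2n}|)^q\},$$
where the left side is $1$ if $q=0$. But for each $n$, one of the two numbers $|\mu_{2n}\pm\mu_{1n}|$ is at least $(|\mu_{1n}|+|\mu_{2n}|)/2>0$. This is a contradiction.

So $T_h\equiv0$ for $h=g$ or $h=f$. By (A.8) and parity, $c_k(h)=0$ for all $k\ge3$. Then $h$ is a.e. a polynomial, and being bounded, it is a.e. constant. ∎

### B.6 Lemma 3 and its proof

For meromorphic functions of order less than one, $F(s+1)/F(s)\to1$ outside a small exceptional set (Bergweiler and Langley, 2007). The next lemma is a second-order analogue in a half-plane.

**Lemma 3.** *Let $F_1$ and $F_2$ be holomorphic on $\mathrm{Re}\,s>-1$, neither identically zero, with $|F_b(s)|\le C\exp(C|s|^{7/4})$. Fix an integer $q\ge0$. Then there are points $s_n$ in the right half-plane with $F_1(s_n)F_2(s_n)\ne0$, and nonzero numbers $\mu_{1n}$ and $\mu_{2n}$, such that as $n\to\infty$,*
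$$F_b(s_n+\nu)=F_b(s_n)\,\mu_{bn}^\nu\,\{1+o(1)\}\qquad(b=1,2;\ 0\le\nu\le q).$$

*Proof.* We first find points $z_n\to\infty$ in the sector $|\arg z|\le\pi/3$ with
$$|F_1(z_n)F_2(z_n)|\ge\exp(-|z_n|^{7/4}).\tag{A.10}$$
If there were none, $G(w)=(F_1F_2)(w^{2/3})$ would satisfy $|G(w)|\le C\exp(-|w|^{7/6})$ on $\mathrm{Re}\,w\ge0$. For each $t>0$, the function $e^{tw}G(w)$ would then tend to zero at infinity and be bounded by $C$ on the imaginary axis. The maximum principle would give $|G(w)|\le Ce^{-t\,\mathrm{Re}\,w}$. Letting $t\to\infty$ would force $F_1F_2\equiv0$, which is false.

Put $T=|z_n|/16$. The disc $|s-z_n|\le8T$ lies in $\mathrm{Re}\,s\ge0$. By (A.10) and the growth bound on both factors, $|F_b(s)/F_b(z_n)|<\exp(CT^{7/4})$ on this disc for large $n$. Let $\mathcal Z_b$ be the multiset of zeros of $F_b$ in $|s-z_n|\le4T$. By Jensen's formula, it has $O(T^{7/4})$ elements.

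We now use Landau's lemma (Titchmarsh, 1986, Section 3.9, Lemma $\alpha$). It states that if $F$ is holomorphic with $|F(s)/F(z)|<e^A$, $A>1$, on $|s-z|\le r$, then
$$\Big|\frac{F'(s)}{F(s)}-\sum_\zeta\frac1{s-\zeta}\Big|\le\frac{CA}r\quad\text{on }|s-z|\le r/4,$$
where $\zeta$ runs over the zeros in $|\zeta-z|\le r/2$ and $C$ is absolute. Take $z=z_n$ and $r=8T$, and apply Cauchy's estimate to the holomorphic function inside the absolute value. This gives
$$\Big|\Big(\frac{F_b'}{F_b}\Big)'(s)\Big|\le\sum_{\zeta\in\mathcal Z_b}\frac1{|s-\zeta|^2}+CT^{-1/4}\quad\text{on }|s-z_n|\le T.\tag{A.11}$$

Let $\Xi(s)=\sum_{b=1}^2\sum_{\zeta\in\mathcal Z_b}(1+|s-\zeta|)^{-2}$. Each term has area integral $O(\log T)$ over the disc $|s-z_n|\le T/2$. The average of $\Xi$ over this disc is thus $O(T^{-1/4}\log T)$, and we can choose $s_n$ in the disc with $\Xi(s_n)\to0$.

For large $n$, every $\zeta\in\mathcal Z_1\cup\mathcal Z_2$ then satisfies $|s_n-\zeta|\ge2q+1$. Consequently $|s-\zeta|\ge(1+|s_n-\zeta|)/2$ on the segment $[s_n,s_n+q]$, which lies in $|s-z_n|\le T$. So $F_b$ has no zeros on the segment. By (A.11), a branch of $\log F_b$ has second derivative of modulus at most $4\Xi(s_n)+CT^{-1/4}=o(1)$ there. Taylor's formula gives the conclusion with $\mu_{bn}=\exp\{F_b'(s_n)/F_b(s_n)\}$. ∎
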